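# Learning binary forests by hill climbing: The worst-case rate of convergence from the empty graph is polylogarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract** Hill climbing over directed acyclic graphs is a standard way of learning a Bayesian network. Given enough data from a faithful distribution, it returns a minimal I-map. We ask how much data is enough in the simplest case, that of a forest with $n$ binary variables.

The score is the log-likelihood of $m$ records with a penalty $\kappa$ per parameter. We assume that $\kappa/\ln n$ and $m/\kappa$ exceed an absolute constant, which includes BIC when $m$ exceeds a fixed power of $n$. Put $K=\lceil\log_2(m/\kappa)\rceil$. We prove that, with high probability, every local optimum is within Kullback–Leibler divergence $O(n/K^{1/9})$ of the true distribution, without assuming faithfulness.

We then prove that this slow rate is real, up to the exponent. For $n\ge 9K$ there is a faithful forest, depending on $m/\kappa$, on which hill climbing from the empty graph with random tie-breaking ends, with high probability, at divergence $\Omega(n/K^3)$. The same lower bound holds for the constrained algorithms of Gámez, Mateo and Puerta. The worst-case sample size for an error $\varepsilon$ per variable is therefore exponential in a power of $1/\varepsilon$, whereas for the Chow–Liu algorithm it is nearly linear in $1/\varepsilon$.

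## 1 Introduction

A Bayesian network (BN) describes a joint distribution by means of a directed acyclic graph (DAG) and one conditional table per variable. When the graph is sparse, the tables are small and can be estimated from few records. Usually the graph must also be learned, and the methods for doing so fall into two groups:

- *Score+search methods* optimize a measure of fit, most often by local changes to the graph (Heckerman et al, 1995; Chickering, 2002).
- *Constraint-based methods* deduce the graph from conditional independence tests (Spirtes et al, 2000).

This paper is about the basic member of the first group: hill climbing (HC) with addition, deletion and reversal of arcs.

Gámez et al (2011) justified HC by showing that, under faithfulness and in the large-sample limit, its output is a minimal I-map. They also introduced the constrained algorithms CHC, CHC\*, iCHC and 2iCHC, which stop considering a pair of variables once a score difference suggests independence. Their interest in minimal I-maps was practical: such a network answers probabilistic queries correctly and has no removable arc. A limit theorem, however, does not say when these benefits appear.

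Earlier work approaches this question from several sides. Nandy et al (2018) give a four-variable example in which HC misses the true equivalence class. They also prove high-dimensional consistency of greedy equivalence search in certain sparse Gaussian settings. Zhou and Chang (2023) study local modes and mixing for Gaussian equivalence classes. Chickering (2020) observes that dense intermediate graphs are statistically expensive, and designs a search that avoids scoring large families. Ejaz and Bareinboim (2025) use negative score differences to discard insertions between equivalence classes. Kitson and Constantinou (2024) show experimentally that the output of HC depends strongly on the order of the columns in the dataset.

These results leave open whether the structural mistakes of HC matter for the learned *distribution*. A wrong graph can still be an I-map, and one might expect a few additional arcs to repair any bad orientation cheaply.

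Forests are the natural test case, because there a greedy method is known to work very well. The algorithm of Chow and Liu (1968) reaches error $\varepsilon$ per variable with $1/\varepsilon$ records, up to factors logarithmic in $n$ and $1/\varepsilon$ (Bhattacharyya et al, 2021). For binary forests, and under the conditions on the penalty given in the abstract, we obtain two results:

- Every local optimum has error $O(K^{-1/9})$ per variable with high probability (Theorem 1). More generally, for any totally positive binary distribution, every local optimum is within this amount of the best forest.
- If $n\ge9K$, there is a forest on which HC and its four constrained versions have error $\Omega(K^{-3})$ per variable with high probability (Theorem 2). Here the search starts from the empty graph and breaks ties at random.

Thus HC is uniformly consistent on binary forests, but exponentially less efficient than the Chow–Liu algorithm. For instance, with BIC and any $m$ between a fixed power of $n$ and $2^{n^{1/3}/6}$, there is a forest on which its total error exceeds one nat. We know of no published bound of either kind for HC on forests.

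Section 2 fixes the notation and Section 3 describes the algorithms. Section 4 relates score differences to information. The two theorems are in Sections 5 and 6, and Section 7 concludes. The longest proof is in the appendix.

## 2 Preliminaries

Let $p$ be a distribution over a set $\mathbf V$ of $n$ binary variables. Entropy $H$ and mutual information $I$ refer to $p$ and are measured in nats. The parent set of $X$ in a DAG $\mathcal G$ is $Pa_{\mathcal G}(X)$, or simply $Pa(X)$.

**Definition 1** The *error* $\Delta(\mathcal G)$ of a DAG is the minimum of $KL(p\,\|\,q)$ over all networks $q$ with graph $\mathcal G$.

Fix a topological order of $\mathcal G$, and let $Pre(X)$ be the predecessors of $X$ that are not its parents. The chain rule gives the standard identities

$$\Delta(\mathcal G)=\sum_X H(X\mid Pa(X))-H(\mathbf V)=\sum_X I\big(X;Pre(X)\mid Pa(X)\big).\tag{1}$$

The error is zero exactly when $\mathcal G$ is an I-map of $p$. A lower bound on the error applies however the tables are estimated.

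**Definition 2** A *forest* is a DAG in which every variable has at most one parent. A *forest distribution* is a distribution that has a forest as an I-map.

**Definition 3** A strictly positive distribution is *attractive* if, after exchanging the two states of some variables, it is totally positive: $p(\mathbf x\wedge\mathbf y)\,p(\mathbf x\vee\mathbf y)\ge p(\mathbf x)\,p(\mathbf y)$ for all $\mathbf x,\mathbf y$. Limits of such distributions are also called attractive.

Every binary forest distribution is attractive. For positive tables, name the states from the roots downwards so that every arc has odds ratio at least one. Each factor is then totally positive, and so is their product. Tables with zeros are limits of positive ones.

We use the following facts (Karlin and Rinott, 1980). Marginals and conditionals of a strictly positive, totally positive distribution are totally positive. Under such a distribution, increasing functions have nonnegative covariance. Also, the conditional mean of one variable is increasing in the conditioning variables.

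## 3 Learning BNs by local search

The dataset consists of $m$ independent records from $p$. The score is the maximized log-likelihood minus $\kappa$ times the number of parameters. BIC is the case $\kappa=\frac12\ln m$. Put

$$M=m/\kappa,\qquad K=\lceil\log_2M\rceil,\qquad c_s=2^s/M .$$

After division by $m$, the score is

$$f(\mathcal G)=-\sum_X\Big(\hat H(X\mid Pa(X))+c_{|Pa(X)|}\Big),$$

where hats denote empirical quantities. Adding $Y\to X$ when $X$ has parents $\mathbf S$ changes the score by

$$\mathit{diff}(Y\to X\mid\mathbf S)=\hat I(X;Y\mid\mathbf S)-c_{|\mathbf S|}.$$

A deletion undoes an addition, and a reversal is a deletion followed by an addition. A move is *legal* if it creates no directed cycle. An arc $Y\to X$ is *covered* if $Pa(X)=Pa(Y)\cup\{Y\}$. Reversing a covered arc leaves the score exactly unchanged.

**Definition 4** A DAG is a *local optimum* if no deletion and no legal addition increases its score.

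HC and CHC\* always end at a local optimum. The next definition describes the path taken to the output.

**Definition 5** A *greedy run* starts at the empty graph. At each step some additions may be *blocked*. The run applies an unblocked legal addition, deletion or reversal with the largest difference, and stops if that difference is not positive.

An addition between $X$ and $Y$ may be blocked only if, in the current graph or an earlier one, one of the following held:

1. $X$ and $Y$ were adjacent.
2. A legal addition between them, in either direction, had negative difference.

HC is the run that blocks nothing. The forbidden parent lists of CHC obey the stated condition. Since blocking is optional, the lists may be emptied at any time. Hence CHC\*, iCHC and 2iCHC, started at the empty graph, are greedy runs too.

The two directions of an arc between parentless variables always tie. We call the tie-breaking *blind* in either of two cases: it is uniformly random, or it takes the first best move in a lexicographic scan of columns that have been put in uniformly random order.

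## 4 Finite-sample behavior of the scoring metric

From now on we assume

$$n\ge4,\qquad \kappa\ge C_0\ln n,\qquad M\ge C_0,\tag{2}$$

where $C_0$ is a sufficiently large absolute constant. The constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $M\to\infty$, uniformly in $n$.

Let $L(X,\mathbf S)$ be the sample mean of $-\ln p(X\mid\mathbf S)$, and put $D(X,\mathbf S)=L(X,\mathbf S)-\hat H(X\mid\mathbf S)$.

**Proposition 1** *For any $p$, with probability at least $1-1/n$, the following hold for all $X$ and $\mathbf S$:*

1. *$0\le D(X,\mathbf S)\le c_{|\mathbf S|}/2000$.*
2. *If $|\mathbf S|\le 9K$, then $|L(X,\mathbf S)-H(X\mid\mathbf S)|\le\frac12M^{-1/3}$.*

*Proof* Let $m_{\mathbf s}$ be the number of records with $\mathbf S=\mathbf s$. Then

$$mD(X,\mathbf S)=\sum_{\mathbf s}m_{\mathbf s}\,KL\big(\hat p(\cdot\mid\mathbf s)\,\|\,p(\cdot\mid\mathbf s)\big).$$

Given the columns in $\mathbf S$, the summands are independent. By Chernoff's bound, each exceeds $t$ with probability at most $2e^{-t}$. It follows that $E\,e^{mD/2}\le3^{2^{|\mathbf S|}}$. Hence, except with probability $n^{-|\mathbf S|-3}$,

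$$mD\le 2^{|\mathbf S|+1}\ln3+2(|\mathbf S|+3)\ln n\le9\cdot2^{|\mathbf S|}\ln n .$$

These probabilities sum to at most $e/n^2$, and (2) gives part 1.

The nonnegative variable $-\ln p(X\mid\mathbf S)$ also exceeds $t$ with probability at most $2e^{-t}$. By Bernstein's inequality for subexponential variables, part 2 fails for a given family with probability at most $2\exp(-a\kappa M^{1/3})$, for an absolute $a>0$. There are at most $n^{9K+2}$ families, so a union bound completes the proof. □

We call a dataset *regular* if it satisfies Proposition 1. Write

$$\mathit{diff}(Y\to X\mid\mathbf S)=L(X,\mathbf S)-L(X,\mathbf S\cup\{Y\})+D(X,\mathbf S\cup\{Y\})-D(X,\mathbf S)-c_{|\mathbf S|}.$$

Under conditional independence the two $L$ terms cancel exactly. A regular dataset therefore has two properties:

$$I(X;Y\mid\mathbf S)=0\ \Longrightarrow\ \mathit{diff}(Y\to X\mid\mathbf S)<0,\tag{3}$$

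$$\big|\mathit{diff}(Y\to X\mid\mathbf S)-I(X;Y\mid\mathbf S)+c_{|\mathbf S|}\big|\le\frac{c_{|\mathbf S|}}{1000}+M^{-1/3}\quad\text{if }|\mathbf S|\le8K.\tag{4}$$

An addition to which (3) applies will be called *null*.

## 5 The quality of a local optimum

### 5.1 Two information inequalities

The large-sample guarantee rests on the composition property: if no single variable is informative, then no set is (Chickering and Meek, 2002). Totally positive distributions have this property (Fallat et al, 2017), and we need a quantitative form of it. The idea that pairwise covariances control joint dependence under positive association goes back to Newman (1980).

Both inequalities below are continuous in $p$. In their proofs we may therefore take $p$ strictly positive and totally positive, with states 0 and 1.

**Proposition 2** *If $p$ is attractive and $\{X\},\mathbf T,\mathbf S$ are disjoint, then*

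$$I(X;\mathbf T\mid\mathbf S)\le\sum_{Y\in\mathbf T}\sqrt{I(X;Y\mid\mathbf S)} .$$

*Proof* Condition on $\mathbf S=\mathbf s$. Let $\pi=P(X=1)$, let $\mu_x$ be the law of $\mathbf T$ given $X=x$, and put $d_Y=\mu_1(Y=1)-\mu_0(Y=1)$.

Positive association implies that $\mu_1$ stochastically dominates $\mu_0$. So there is a coupling in which one sample is coordinatewise above the other (Strassen, 1965). Their total variation distance $\eta$ is therefore at most $\sum_Yd_Y$.

Write $\mu_x=(1-\eta)\nu+\eta\nu_x$, where $\nu$ does not depend on $x$. Revealing which component was used shows that

$$I(X;\mathbf T)\le\eta H(X)\le 2\ln2\,\sqrt{\pi(1-\pi)}\sum_Yd_Y .$$

Pinsker's inequality gives $I(X;Y)\ge2\pi(1-\pi)d_Y^2$. Since $\sqrt2\ln2<1$, the claim holds for each $\mathbf s$. Now average over $\mathbf s$ and use Jensen's inequality. □

This is not sufficient by itself. A variable might have so many parents that even a very informative new one is too expensive. The next proposition excludes this. It adapts the $O(\sqrt k)$ bound on the total influence of a monotone function (O'Donnell, 2014).

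**Proposition 3** *If $p$ is attractive, $X\notin\mathbf S$ and $|\mathbf S|=k\ge1$, then some $Y\in\mathbf S$ satisfies*

$$I(X;Y\mid\mathbf S\setminus\{Y\})\le\frac{\ln(4\sqrt k)}{\sqrt k}.$$

*Proof* For $Y\in\mathbf S$ put $R_Y=Y-E[Y\mid\mathbf S\setminus\{Y\}]$. If $Y'\ne Y$, then $R_{Y'}$ is nonincreasing in $Y$. Conditioning on $\mathbf S\setminus\{Y\}$ gives $E[R_YR_{Y'}]\le0$. Hence $E(\sum_YR_Y)^2\le k/4$, and

$$\sum_YE\,\mathrm{Cov}(X,Y\mid\mathbf S\setminus\{Y\})=E\Big[(X-\tfrac12)\sum_YR_Y\Big]\le\frac{\sqrt k}4 .$$

Choose $Y$ whose term is at most $1/(4\sqrt k)$.

A $2\times2$ table with covariance $\gamma\in[0,\frac14]$ differs from the product of its marginals by $\gamma$ in each cell. Each cell's contribution to the entropy thus changes by at most $\gamma\ln(1/\gamma)$. The mutual information of the table is therefore at most $4\gamma\ln(1/\gamma)$. This function is increasing and concave on $[0,\frac14]$, so Jensen's inequality finishes the proof. □

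### 5.2 Is a local optimum close to an I-map?

**Theorem 1** *Assume (2) and let $p$ be attractive. With probability at least $1-1/n$, every local optimum $\mathcal G$ satisfies*

$$\Delta(\mathcal G)\le\min_{\mathcal T\text{ a forest}}\Delta(\mathcal T)+O\big(n/K^{1/9}\big).$$

*The same bound holds for $KL(p\,\|\,q)$, where $q$ has graph $\mathcal G$ and its tables are the relative frequencies truncated to $[K^{-1/8},1-K^{-1/8}]$, with $\frac12$ in rows without data. For a forest distribution the minimum is zero.*

*Proof* Take a regular dataset. Let $X$ have parent set $\mathbf S$, of size $k$.

We first show that $c_k=O(\ln K/\sqrt K)$. This is immediate if $k\le K/2$. Otherwise, since no deletion improves the score,

$$c_{k-1}\le\hat I(X;Y\mid\mathbf S\setminus\{Y\})\le\ln2\qquad\text{for every }Y\in\mathbf S.$$

In particular $k\le K$. Applying (4) to the parent supplied by Proposition 3 proves the claim.

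No legal addition improves the score either. By (4), there is $\tau=O(\ln K/\sqrt K)$, the same for all $X$, such that $c_k\le\tau$ and $I(X;Y\mid\mathbf S)\le\tau$ for every $Y\in Pre(X)$.

Now fix a forest $\mathcal T$ and an integer $t\ge1$, and attach the roots of $\mathcal T$ to an auxiliary root. While some vertex has at least $t$ proper descendants, choose a deepest such vertex. Each of its child subtrees has at most $t$ vertices, so a union of some of them has size in $[t,2t)$. Remove this union as a block. The fewer than $t$ variables left at the end form a last block.

At most $n/t$ blocks have a parent outside the block, and each has only one. Therefore

$$\sum_{\text{blocks }\mathbf B}H(\mathbf B)\le\sum_XH(X\mid Pa_{\mathcal T}(X))+\frac nt\ln2.\tag{5}$$

Let $\mathbf T_X$ be the members of the block of $X$ that precede $X$ in the topological order of $\mathcal G$. Proposition 2, applied to $\mathbf T_X\setminus\mathbf S$, gives

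$$H(X\mid\mathbf S)\le H(X\mid\mathbf S\cup\mathbf T_X)+2t\sqrt\tau\le H(X\mid\mathbf T_X)+2t\sqrt\tau .$$

Sum over $X$ and use the chain rule within each block. By (1) and (5),

$$\Delta(\mathcal G)\le\Delta(\mathcal T)+n\Big(\frac{\ln2}t+2t\sqrt\tau\Big).$$

Taking $t=\lceil\tau^{-1/4}\rceil$ proves the first statement.

For the tables, consider the family $\{X\}\cup\mathbf S$. By the chain rule and Proposition 1, the divergence of its empirical law from its true law is at most $c_k\le\tau$. Pinsker's inequality then gives

$$E\,|p(1\mid\mathbf S)-\hat p(1\mid\mathbf S)|=O(\sqrt\tau).$$

Bernoulli laws satisfy $KL(a\|a')\le(a-a')^2/(a'(1-a'))$. With truncation at $\gamma=K^{-1/8}$, the estimated table thus adds $O(\sqrt\tau/\gamma+\gamma)=O(K^{-1/9})$ to the divergence. □

## 6 A forest that hill climbing learns slowly

### 6.1 The network

Let $b$ be the integer for which $w=\frac34c_b$ satisfies

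$$(K\ln K)^{-2}\le w<2(K\ln K)^{-2}.$$

Define $\theta$ by $w=\theta^4/2$, and put $u=\theta^2/2$ and $\rho=\sqrt{7/8}$. Then

$$M^{-1/3}=o(w),\qquad w=o(u),\qquad K\theta^2=o(1),\qquad b=K-O(\ln K).$$

**Definition 6** A *star* consists of a center $X_0$ and $4K$ *legs* $(Y_i,Z_i)$, with arcs $X_0\to Y_i\to Z_i$ and states $\pm1$. The center is uniform, $Y_i=X_0$ with probability $(1+\theta)/2$, and $Z_i=Y_i$ with probability $(1+\rho)/2$.

Our distribution consists of $\lfloor n/(8K+1)\rfloor$ independent stars. Any remaining variables are independent fair coins.

Let $\mathbf S$ be a set of leg variables of one star. For a leg variable $V\notin\mathbf S$ of that star, define

$$\varphi(V)=\begin{cases}1&V=Y_i,\ Z_i\notin\mathbf S,\\ 1/8&V=Y_i,\ Z_i\in\mathbf S,\\ 7/8&V=Z_i,\ Y_i\notin\mathbf S,\\ 0&V=Z_i,\ Y_i\in\mathbf S.\end{cases}$$

**Proposition 4** *Uniformly in $\mathbf S$, for $V$ and $V'$ in different legs of the star,*

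$$I(V;X_0\mid\mathbf S)=(1+o(1))\,\varphi(V)\,u,\qquad I(V;V'\mid\mathbf S)=(1+o(1))\,\varphi(V)\varphi(V')\,w .$$

*Also, $I(Y_i;Z_i\mid\mathbf S')\ge\frac12$ for every set $\mathbf S'$ outside leg $i$.*

*Proof* A zero factor corresponds to a d-separation. In the other cases write $E[V\mid\mathbf S,X_0]=\alpha+\beta X_0$. If the other variable of the leg is not in $\mathbf S$, then $\alpha=0$, and $\beta$ is $\theta$ for $Y_i$ and $\rho\theta$ for $Z_i$. For $Y_i$ given $Z_i=z$, Bayes' rule gives

$$\alpha=\frac{\rho z(1-\theta^2)}{1-\rho^2\theta^2},\qquad\beta=\frac{\theta(1-\rho^2)}{1-\rho^2\theta^2}.$$

In each case $|\alpha|\le\rho$ and $\beta^2/(1-\alpha^2)=(1+O(\theta))\varphi(V)\theta^2$.

Condition on a value of $\mathbf S$, and let $\mu$ be the conditional mean of $X_0$. Observing $W\in\{X_0,V'\}$ moves the mean of $V$ by $O(\theta)$. Taylor expansion of the entropy gives

$$I(V;W)=(1+O(\theta))\frac{\mathrm{Var}(E[V\mid W])}{2(1-\alpha^2)} .$$

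For $W=X_0$, the numerator is $\beta^2(1-\mu^2)$. For $W=V'$, it is $\beta^2\beta'^2(1-\mu^2)^2/\mathrm{Var}(V')$, where $\mathrm{Var}(V')=(1+O(\theta))(1-\alpha'^2)$.

By Pinsker's inequality and the conditional independence of the legs,

$$E\mu^2\le2I(X_0;\mathbf S)\le8K\,I(X_0;Y_1)=o(1).$$

Averaging over $\mathbf S$ proves both formulas. Finally,

$$I(Y_i;Z_i\mid\mathbf S')\ge H(Z_i\mid X_0)-H(Z_i\mid Y_i)\ge0.55-o(1).\qquad\square$$

In particular, the distribution is faithful to its forest.

### 6.2 What does a greedy run do?

*Example 1* The first arcs to be added join $Y_i$ and $Z_i$, and their directions are ties. Call a leg *inward* if the run chooses $Z_i\to Y_i$, and *outward* otherwise.

For an inward leg, the true arc $X_0\to Y_i$ now gains only $u/8$. The arc $X_0\to Z_i$ gains $7u/8$, and $Y_i\to X_0$ gains $u$. So the center collects inward legs as parents until one more would cost about $u/8$. This happens at roughly $\log_2(Mu)$ parents.

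These parents are marginally dependent, so an I-map would have to connect all of them. But an arc between two legs gains at most about $w$, which pays for only about $\log_2(Mw)$ parents. Since $w$ is much smaller than $u$, the repair cannot be completed. A larger sample does not remove the difficulty: on a correspondingly larger star, it lets the center collect more parents.

To make this a proof, we must show that no later move undoes the mistake. Reversing $Z_i\to Y_i$ is the main danger, because that move can be exactly neutral. The next proposition is proved in the appendix.

**Proposition 5** *Consider a greedy run on a regular dataset, and a star with at least $K$ inward legs. In the output there is a set $J$ of legs of this star such that:*

1. *$Pa(X_0)=\{Y_j:j\in J\}$ and $c_{|J|}\ge u/18$.*
2. *For $j\in J$, the set $\mathbf B_j=Pa(Z_j)$ consists of at most $b$ variables $Y_i$ with $i\in J\setminus\{j\}$.*
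3. *If $|\mathbf B_j|<b$, then for every other $i\in J$ either $Y_i\in\mathbf B_j$ or $Z_i$ is a descendant of $Z_j$.*

**Theorem 2** *Assume (2) and $n\ge9K$. There is a strictly positive binary distribution, depending only on $n$ and $M$ and faithful to a forest, with the following property. With probability at least $1-1/n-e^{-n/144}$, a greedy run with blind tie-breaking ends at a DAG $\mathcal G$ with*

$$\Delta(\mathcal G)\ge\frac n{144K^3}.$$

*On the same event, $\mathcal G$ has at least $nK/144$ arcs between variables that are not adjacent in the forest, and it has a table with at least $M/K^2$ rows.*

*Proof* Use the distribution of Section 6.1. It has $N\ge n/(18K)$ stars. On a regular dataset, blind tie-breaking makes the directions of the legs independent fair coins (Phase 1 in the appendix).

By Hoeffding's inequality, a star has fewer than $K$ inward legs with probability at most $e^{-K/2}$. So Proposition 5 applies to at least half of the stars, except with probability $2^Ne^{-KN/4}\le e^{-n/144}$.

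Fix such a star and put $k=|J|$. The table of its center has $2^k\ge Mu/18\ge M/K^2$ rows. Moreover,

$$2^{k-b}=\frac{c_k}{c_b}\ge\frac1{24\theta^2}\ge K .$$

List the variables $Z_j$, $j\in J$, in a topological order of $\mathcal G$. For the one in position $r$, at least $r-1-b$ earlier variables $Z_i$ have $Y_i\notin\mathbf B_j$. Add these to the conditioning set one at a time. By Proposition 4, each contributes $(49/64+o(1))w\ge w/2$ to $I(Z_j;Pre(Z_j)\mid\mathbf B_j)$. The star therefore contributes at least

$$\frac w2\binom{k-b}2\ge\frac1{4K^2}$$

to (1).

By part 3 of Proposition 5, the variable in position $r$ has at least $\min(b,r-1)$ parents, all in other legs. This gives at least $\binom b2\ge K^2/4$ false arcs. Multiplying both bounds by $N/2\ge n/(36K)$ completes the proof. □

The term $1/n$ concerns only the dataset. Hence taking the best of $e^{n/200}$ runs from the empty graph, each with fresh tie-breaking, also fails with probability tending to one.

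### 6.3 Is the score responsible?

The slow rate is due to the search. A better starting point gives a polynomial rate with the same score.

**Proposition 6** *Assume (2) and let $p$ be any binary distribution. On a regular dataset, HC started at the Chow–Liu tree ends at a DAG $\mathcal G$ with*

$$\Delta(\mathcal G)\le\min_{\mathcal T\text{ a forest}}\Delta(\mathcal T)+nM^{-1/3}+2n/M .$$

*Proof* The initial tree has maximum likelihood among forests, and its penalty is at most $2n/M$. The score never decreases. So, for every forest $\mathcal T$, part 1 of Proposition 1 gives

$$\sum_XL(X,Pa_{\mathcal G}(X))\le-f(\mathcal G)\le\sum_XL(X,Pa_{\mathcal T}(X))+2n/M .$$

As in the proof of Theorem 1, a local optimum has at most $K$ parents per variable. Part 2 of Proposition 1 now gives the result. □

## 7 Conclusions

We have given a quantitative version of the I-map guarantee for binary forests. Under (2), hill climbing reaches error $\varepsilon$ per variable with high probability once $m/\kappa\ge\exp(O(\varepsilon^{-9}))$. From the empty graph, with blind tie-breaking and $n$ large, it needs $m/\kappa\ge\exp(\Omega(\varepsilon^{-1/3}))$ in the worst case. Forbidden parent lists do not remove this lower bound.

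The example has only positive pairwise interactions. Its difficulty comes from an arbitrary early choice between equivalent directions, which leads the search to build a table almost as large as the dataset. Starting from the Chow–Liu tree avoids the problem and requires only pairwise counts.

The exponents $1/9$ and $3$ do not match, and closing this gap is the main open question. The results are asymptotic, and we have not optimized the constants or run experiments. The hard forest depends on $m/\kappa$ and has degree $4K$. We have not treated BDeu, and Theorem 2 does not cover searches that accept neutral or worsening moves, such as equivalence search or tabu search.

## A Proof of Proposition 5

While all arcs lie within stars, every addition that does not lie within one star is null. No such arc is therefore ever added. Each move applied in a star is a best unblocked move for that star, so we can follow one star in isolation.

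We quote differences by their *nominal values*. These are obtained from (4) and Proposition 4 by omitting the $o(1)$ terms and the relative error $1/1000$ in each cost. Every strict comparison below has room for these errors. The relevant costs are

$$c_b=\tfrac43w,\qquad c_{b-1}=\tfrac23w,\qquad c_{b-2}=\tfrac13w,\qquad c_{b-3}=\tfrac16w,\qquad c_{b-4}=\tfrac1{12}w .$$

All costs that occur are $o(1)$. Deleting the arc within a leg loses information at least $\frac12$, so that move is always negative.

**Phase 1: the legs.** While some leg has no arc, adding that arc gains a constant, and every other move gains $o(1)$. The addition cannot be blocked, since it has always been positive in both directions. So every leg receives its arc before anything else happens in the star. The direction is an exact tie.

**Phase 2: the center.** Put $\mathbf P=Pa(X_0)$ and $x=c_{|\mathbf P|}$. We show by induction that, during this phase, $x\le u/3$, there are no arcs between legs, and each leg is in one of the following states.

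| State | Arcs | Legal non-null additions involving $X_0$ |
|---|---|---|
| I0 | $Z\to Y$ | $Y\to X_0$: $u-x$; $Z\to X_0$: $\frac78u-x$; $X_0\to Z$: $\frac78u$; $X_0\to Y$: $\frac18u$ |
| I1 | $Z\to Y\to X_0$ | none |
| I2 | $X_0\to Z\to Y$ | $X_0\to Y$: $\frac18u$ |
| I3 | $X_0\to Z\to Y$, $X_0\to Y$ | none |
| O0 | $Y\to Z$ | $X_0\to Y$: $u$; $Y\to X_0$: $u-x$; $Z\to X_0$: $\frac78u-x$ |
| O1 | $Y\to Z$, $Y\to X_0$ | none |
| O2 | $X_0\to Y\to Z$ | none |

The pair $\{X_0,Y\}$ cannot be blocked in I0, I2 or O0, and $\{X_0,Z\}$ cannot be blocked in I0. These pairs have never been adjacent, and their legal additions have always been positive.

One comparison needs more precision. If $V$ lies in a leg disjoint from $\mathbf P$, then $I(V;X_0)-I(V;X_0\mid\mathbf P)=I(V;\mathbf P)$. When $\mathbf P\ne\emptyset$, this is at least $w/2$, and also $c_0\le x/2$. Thus (4) gives

$$\mathit{diff}(X_0\to V\mid\emptyset)-\mathit{diff}(V\to X_0\mid\mathbf P)\ge x/4\qquad(\mathbf P\ne\emptyset).\tag{6}$$

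For $\mathbf P=\emptyset$, the left side is exactly zero.

The deletions and reversals behave as follows.

- Deleting an arc out of $X_0$ loses at least $u/8$. Deleting an arc into $X_0$ has value at most $-u+u/6$.
- Reversing an arc out of $X_0$ is illegal, or is nonpositive by (6) and the sentence after it.
- Reversing $Y\to X_0$ in I1 has value at most $-u+u/6+u/8$.
- The arc within the leg is covered, except in I2 and O2. In those states, reversing it loses $I(Z;X_0)$, nominally $7u/8$.
- Reversing $Y\to X_0$ in O1 leads to O2. It is neutral if $|\mathbf P|=1$. Otherwise it gains at least $x/8$, by (6).

An arc between legs gains less than $2w$. While some leg is in I0, I2 or O0, an unblocked move gains more than $u/9$. So the only possible transitions are

$$\text{I0}\to\text{I1},\quad\text{I0}\to\text{I2}\to\text{I3},\quad\text{O0}\to\text{O2},\quad\text{O0}\to\text{O1}\to\text{O2}.$$

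The transition I0 → I1 must be at least as good as $X_0\to Z$. This requires $x\le u/6$, so $x\le u/3$ is preserved. By (6), O0 → O1 requires $\mathbf P=\emptyset$. Since $\mathbf P$ never becomes empty again, this transition occurs at most once.

We have $|\mathbf P|<K$, and there are at least $K$ inward legs. Some leg must therefore make the transition I0 → I2. At that moment $X_0\to Z$ is at least as good as $Y\to X_0$, which requires $x\ge u/9$. Afterwards $\mathbf P$ loses at most one element, so $x\ge u/18$. If a leg remains in O1, its reversal gains at least $x/8>2w$, and is made before any arc between legs is added.

The phase thus ends with every leg in I1, I3 or O2, and with $u/18\le x\le u/3$. Let $J$ be the set of legs in I1.

**Moves excluded from now on.** In the remaining phases we maintain that all these arcs stay, and that all further arcs join two legs in $J$. For $j\in J$, write

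$$\mathbf B_j=Pa(Z_j),\qquad\mathbf A_j=Pa(Y_j)\setminus\{Z_j\}.$$

We also maintain that $\mathbf B_j$ consists of at most $b$ variables $Y_i$. Call $j$ *full* if $|\mathbf B_j|=b$. Under these conditions, three facts hold.

(a) *No move involving the center or a leg outside $J$ is positive.* Every such addition is null or creates a cycle. The deletions and reversals have the values found in Phase 2. In particular, reversing $Y_j\to X_0$ still has value at most $-u+u/6+u/8$, by Proposition 4.

(b) *Deleting or reversing $Y_i\to Z_j$ is negative.* The value is at most $-\frac78w+\frac23w+\frac18w=-\frac1{12}w$.

(c) *Reversing $Z_j\to Y_j$ is nonpositive if $\mathbf A_j\subseteq\mathbf B_j$, or if $j$ is full and $|\mathbf A_j|\le b-3$.*

To prove (c), recall that $Z_j$ is independent of all other variables given $Y_j$. Up to the errors in (4), the difference is therefore

$$I(Z_j;\mathbf A_j)-I(Z_j;\mathbf B_j)+c_{|\mathbf A_j|}-c_{|\mathbf B_j|}.\tag{7}$$

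If $\mathbf A_j=\mathbf B_j$, the arc is covered and the true difference is zero. If $\mathbf A_j\subsetneq\mathbf B_j$, then (7) is nominally at most $-\frac78w$.

Suppose now that $j$ is full and $|\mathbf A_j|\le b-3$. Replacing each $Z_i\in\mathbf A_j$ by $Y_i$ cannot decrease $I(Z_j;\mathbf A_j)$. Since the legs are exchangeable, it follows that $I(Z_j;\mathbf A_j)\le I(Z_j;\mathbf B_j)$. So (7) is at most $\frac16w-\frac43w$.

**Phase 3: arcs into the $Z_j$.** This phase lasts while some addition $Y_i\to Z_j$, with $i,j\in J$ and $j$ not full, is legal. We show that only such additions are made. In particular, every $\mathbf A_j$ stays empty.

Such an addition has value at least $\frac78w-\frac23w=\frac5{24}w$. It is not blocked, because it was positive at all earlier times, and the opposite addition had value at least $\frac7{64}w$ whenever it was legal.

By (a)–(c), only three kinds of competitor remain.

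- An addition into some $Y_j$ gains at most $\frac18w<\frac5{24}w$.
- An addition into a full $Z_j$ has value at most $\frac78w-\frac43w<0$.
- A legal addition $Z_i\to Z_j$, with $j$ not full, is null if $Y_i\in\mathbf B_j$. Otherwise $Y_i\to Z_j$ is legal too, because $Z_i$ is the only parent of $Y_i$, and it is better by $\frac7{64}w$.

At the end of the phase we therefore have the following property.

(d) *If $j$ is not full and $i\in J\setminus\{j\}$, then either $Y_i\in\mathbf B_j$, or both $Z_i$ and $Y_i$ are descendants of $Y_j$.*

Here we used that $Y_j$ is the only child of $Z_j$, and that $Z_i$ is the only parent of $Y_i$.

**Phase 4: arcs into the $Y_j$.** We prove that three invariants hold until the run stops:

- (i) All arcs present at the end of Phase 3 remain, and the sets $\mathbf B_j$ do not change.
- (ii) $|\mathbf A_j|\le b-3$ for every $j\in J$.
- (iii) If $j$ is not full, then $\mathbf A_j\subseteq\mathbf B_j$, and $\mathbf A_j$ has never lost an element.

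Assume that they hold before a step. Property (d) then remains valid, through paths built in Phase 3.

*Invariant (i).* Facts (a)–(c) protect the old arcs. A new parent of $Z_j$ could come only from an addition or from reversing an arc $Z_j\to Y_i$ with $i\ne j$. If $j$ is full, either move has value at most $\frac78w-\frac43w+\frac16w<0$. If $j$ is not full, (d) makes the reversal illegal. It also shows that the only legal additions come from variables $Z_i$ with $Y_i\in\mathbf B_j$, and these are null.

*Invariant (ii).* A move that violates the bound pays $c_{b-2}$ and gains information at most $\frac18w$. If it reverses an arc $Y_j\to Y_i$, it also saves at most $c_{b-3}$. Its value is at most $\frac18w+\frac16w-\frac13w=-\frac1{24}w$.

*Invariant (iii).* Let $j$ be not full. By (d), no arc between $Y_j$ and another $Y_i$ can be legally reversed. A new parent of $Y_j$ must belong to a leg $i$ with $Y_i\in\mathbf B_j$. If $Y_i\in\mathbf A_j$, adding $Z_i$ is null. Otherwise the two additions have values

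$$Y_i\to Y_j:\ \tfrac18w-c_{|\mathbf A_j|+1},\qquad\qquad Z_i\to Y_j:\ \tfrac7{64}w-c_{|\mathbf A_j|+1}.$$

Either is positive only if $c_{|\mathbf A_j|+1}\le\frac1{12}w$. In that case $Y_i\to Y_j$ has been positive whenever it was legal, because $\mathbf A_j$ has only grown. The opposite addition $Y_j\to Y_i$ was positive whenever it was legal in Phases 1–3, and has been illegal since. Thus $Y_i\to Y_j$ is unblocked, and it beats $Z_i\to Y_j$ by $\frac1{64}w$.

Finally, every addition to $\mathbf A_j$ cost at most $\frac1{12}w$. Deleting one of its elements therefore has value at most $-\frac18w+\frac1{12}w<0$. This proves (iii).

The output satisfies (i). Part 1 of the proposition follows from Phase 2, part 2 from Phase 3, and part 3 from (d). □
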